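# The Exact Cost of Recasting Iterative Algorithms With Localized Information as Distributed Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—A contractive iteration whose data are averaged over $n$ nodes can be executed over a network with messages whose length does not depend on $n$. The usual examples of such iterations are optimization methods. This article asks whether all of them are optimization problems in disguise: how many variables are needed to recover the fixed point from the minimizer of a sum of local objectives? Each node may build its own nonconvex objective and its own constraints, by a rule that depends on $n$, and the decoding map is arbitrary. The reformulation is required to be smooth and nondegenerate. For contractions of $\mathbb R^d$ with $d\ge2$, the answer is exactly $nd$, so the obvious reformulation with slack vectors cannot be improved by a single variable. For saddle-point problems with $d_+$ minimizing and $d_-$ maximizing variables, it is exactly $d+(n-1)\min\{d_+,d_-\}$. For affine contractions and reformulations without local constraints, it is exactly $\min\{nd,d(d+1)/2\}$.**

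***Index Terms*—Distributed algorithms, distributed optimization, fixed points, lower bounds, saddle-point problems.**

## I. Introduction

Much of the theory of computation over networks concerns one problem, in which $n$ nodes solve

$$\underset{z}{\text{minimize}}\ \sum_{i=1}^n f_i(z) \tag{1}$$

and only node $i$ knows $f_i$. Ohlson Timoudas, Zhang, Magnússon, and Fischione [1] start instead from an iteration

$$x(t+1)=F\Big(x(t),\frac1n\sum_{i=1}^nD_i(x(t))\Big),\qquad x(t)\in\mathbb R^d, \tag{2}$$

in which only node $i$ knows the data operator $D_i$. They show that if (2) is contractive and its ingredients are Lipschitz, then their algorithm INCLIC finds the fixed point $x^*$ at a linear rate. Neighbors exchange only an iterate and a data estimate.

All three applications in [1] are methods for (1). It is therefore natural to ask whether (2) reaches any problem that (1) does not.

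In the original variables the answer is immediate, since most vector fields are not gradients. Reformulations, however, routinely add variables. With a slack vector for each node, finding the fixed point of $\frac1n\sum_iD_i$ becomes a least-squares problem of the form (1) in $nd$ variables. If a better reformulation used a number of variables independent of $n$, then methods for (1) would solve these fixed-point problems with messages of bounded length. We show that there is no better reformulation.

### A. Related Work

General procedures for distributing centralized algorithms appear in [1], [2], and [3], the last of which also covers games. They concern the design and convergence of algorithms, and do not compare the problem classes (1) and (2). It has long been known that temporal-difference learning is not a gradient method [4], and distributed versions often pass through a saddle-point problem [5].

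The closest work is on *elicitation complexity*, the number of parameters needed to recover a statistic by minimizing an expected loss [6], [7]. Lower bounds have been obtained from the geometry of level sets [7], [8]. The symmetry of second derivatives is used to restrict the possible losses in [9], and our Lemma 3 develops that idea. Recently, Jia [10] used central moments to show that the gap between defining a statistic by equations and defining it by minimization is unbounded.

In that literature, one loss must serve every distribution in a convex class. In network terms, all nodes use the same rule, and the rule must work for all $n$ at once. Those bounds do not apply to a given network, where the slack reformulation is available and nodes may play different roles. To our knowledge, the dependence on $n$ has not been determined before.

Rank and integrability arguments are classical in continuous communication complexity and mechanism design [11], [12], where they bound message dimensions. The lifting bounds of [13], [14] also grow linearly in $n$, but concern the memory of resolvent-splitting algorithms.

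### B. Summary of Contributions

- For general contractions, we prove that exactly $nd$ variables are needed, even when nodes may impose their own constraints.
- For saddle-point problems, we prove that each variable of the smaller player costs exactly $n-1$ additional variables.
- For affine contractions, we find the exact cost of unconstrained reformulations for every $n$. It is still $nd$ whenever $d\ge 2n-1$.

### C. Structure of This Article

Section II formulates the problem and Section III gives the optimal reformulations. The main results are stated in Section IV, applied in Section V, and proved in Section VI.

### D. Notation

Vectors are columns, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Smooth means $C^\infty$. The Jacobian of a map $P$ is $\partial P$, and $\partial_v$ is the derivative in the direction $v$. For a real number $s$, we write $s_+=\max\{s,0\}$.

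## II. Problem Formulation

We take $F(x,y)=y$; other choices are covered in Remark 3. We use polynomial data, so that the data space is finite-dimensional. Fix $q\ge1$, and let $\mathcal V$ be one of the following vector spaces.

1. $\mathcal V_q$ consists of all polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree at most $q$. In particular, $\mathcal V_1$ consists of the affine maps.
2. $\mathcal S_q$ consists of the maps $S\nabla\phi$, where $\phi$ is a polynomial of degree at most $q+1$. Here $S=\operatorname{diag}(I_{d_+},-I_{d_-})$ and $d_++d_-=d$.

Fix $r\in(0,1)$, and let $\Pi$ be the projection onto $K=[-1,1]^d$. Call $P\in\mathcal V$ *admissible* if $P(K)\subset\operatorname{int}K$ and $\|\partial P\|<r$ on $K$. An *instance* is a tuple $a=(P_1,\dots,P_n)$ of admissible maps. The instances form a nonempty open subset of $\mathcal V^n$.

The data operators $D_i=P_i\circ\Pi$ are $r$-contractions of $\mathbb R^d$, so Assumptions 1–3 of [1] hold. The fixed point $x^*(a)$ is the unique solution in $K$ of

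$$\sum_{i=1}^n\big(x-P_i(x)\big)=0. \tag{3}$$

It lies in $\operatorname{int}K$ and is smooth in $a$, because

$$J=\sum_{i=1}^n\big(I-\partial P_i(x^*)\big)$$

is invertible.

When $P_i=S\nabla\phi_i$, write $x=(x_+,x_-)\in\mathbb R^{d_+}\times\mathbb R^{d_-}$ and

$$L_i(x)=\tfrac12x^{\mathrm T}Sx-\phi_i(x).$$

On $K$, this function is $(1-r)$-strongly convex in $x_+$ and $(1-r)$-strongly concave in $x_-$. Iteration (2) is then gradient descent–ascent on $L=\frac1n\sum_iL_i$.

A *model of dimension $k$* consists of a $k$-dimensional manifold $Z$, an arbitrary map $\psi:Z\to\mathbb R^d$, and a family of programs

$$\underset{z\in Z}{\text{minimize}}\ \sum_{i=1}^nf_i(P_i,z)\quad\text{subject to}\quad g_i(P_i,z)=0,\quad i=1,\dots,n, \tag{4}$$

satisfying the assumptions below. Here $g_i$ takes values in $\mathbb R^{m_i}$, and the numbers $m_i$ are unrestricted. The model is *unconstrained* if every $m_i$ is zero. All of its ingredients may depend on $n$, $r$, and $\mathcal V$.

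*Problem 1:* Determine the least dimension of a model.

### A. Assumptions

The following assumptions need only hold on some nonempty open set $\Omega$ of instances, however small.

*Assumption 1:* The functions $f_i$ and $g_i$ are smooth in $(P_i,z)$.

Write $\ell_i=f_i+\lambda_i\cdot g_i$ for the local Lagrangians.

*Assumption 2:* There are smooth maps $z^*(a)$ and $\lambda_i^*(a)$ at which

$$\sum_{i=1}^n\nabla_z\ell_i=0,\qquad g_i=0\quad(i=1,\dots,n). \tag{5}$$

At these points, $H=\sum_i\nabla_z^2\ell_i$ is positive definite on $\bigcap_i\ker G_i$, where $G_i=\partial_zg_i$.

*Assumption 3:* $\psi(z^*(a))=x^*(a)$ for all $a\in\Omega$.

*Remark 1:* No convexity is assumed, and $z^*$ need only be a local minimizer. Inequality constraints are covered if linear independence of the active constraints, strict complementarity, and second-order sufficiency hold at one instance. The implicit function theorem then gives Assumption 2 for the active constraints.

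*Remark 2:* The strongly convex composite problems of [1, eq. (18)] are covered when their smooth parts satisfy Assumption 1 and the common regularizer is semialgebraic. The domain of such a regularizer is a finite union of manifolds on each of which it is smooth. The minimizer is continuous in $a$, so it stays in one of them on some open set of instances. Take that manifold as $Z$. Strong convexity makes the Hessian on $Z$ positive definite.

## III. Proposed Reformulations

We give three unconstrained models. Each is valid for all instances, and $z^*$ is its unique global minimizer.

### A. Slack Vectors

Let $z=(x,y_1,\dots,y_n)$, where $x\in\operatorname{int}K$, $y_i\in\mathbb R^d$, and $\sum_iy_i=0$. Set $\psi(z)=x$ and

$$f_i=\|x-P_i(x)-y_i\|^2. \tag{6}$$

By (3), the sum vanishes exactly when $x=x^*$ and $y_i=x^*-P_i(x^*)$. A null direction of the Hessian at this point satisfies $\delta y_i=(I-\partial P_i)\delta x$ for all $i$. Summing gives $J\delta x=0$, so the direction is zero. This standard model has dimension $nd$.

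### B. Slack Vectors for One Player

Let $\mathcal V=\mathcal S_q$. Suppose that $d_-\le d_+$; otherwise, replace $L_i$ by $-L_i$ and exchange the players. Take $z$ and $\psi$ as above, but with $y_i\in\mathbb R^{d_-}$. With $\mu=1-r$, and $\nabla_-$ denoting the gradient in $x_-$, set

$$f_i=L_i(x)+\mu^{-1}\|\nabla_-L_i(x)-y_i\|^2. \tag{7}$$

This is a separable exact penalty in the spirit of [15]. Strong concavity and strong convexity give

$$L(x)+\frac1{2\mu}\|\nabla_-L(x)\|^2\ge L(x_+,x_-^*)\ge L(x^*)+\frac\mu2\|x_+-x_+^*\|^2.$$

The vectors $\nabla_-L_i-\nabla_-L-y_i$ sum to zero. Therefore

$$\frac1n\sum_if_i-L(x^*)\ge\frac\mu2\|x_+-x_+^*\|^2+\frac1{2\mu}\|\nabla_-L\|^2+\frac1{\mu n}\sum_i\|\nabla_-L_i-\nabla_-L-y_i\|^2.$$

Both sides vanish at $x=x^*$, $y_i=\nabla_-L_i(x^*)$. By strong concavity, the right side vanishes nowhere else and has a positive definite Hessian there. This model has dimension $d+(n-1)\min\{d_+,d_-\}$.

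### C. A Procrustes Problem

Let $P_i(x)=A_ix+b_i$ and $C_i=[\,I-A_i,\ -b_i\,]$. Let $Z$ be the manifold of $d\times(d+1)$ matrices with orthonormal rows, which has dimension $d(d+1)/2$. Set

$$f_i=-\operatorname{tr}(C_iz^{\mathrm T}). \tag{8}$$

This is an orthogonal Procrustes problem [16]. The matrix $C=\sum_iC_i$ has rank $d$, so $C=\Sigma z^*$ with $\Sigma=(CC^{\mathrm T})^{1/2}\succ0$ and $z^*\in Z$. Moreover,

$$\sum_if_i(z)-\sum_if_i(z^*)=\tfrac12\operatorname{tr}\big(\Sigma(z-z^*)(z-z^*)^{\mathrm T}\big).$$

Thus $z^*$ is the unique minimizer and is nondegenerate. Its kernel is spanned by $(x^*,1)$, which defines $\psi$.

## IV. Main Theoretical Results

The first result shows that (6) is optimal.

*Theorem 1 (General contractions):* Let $d\ge2$, $\mathcal V=\mathcal V_q$, and $q\ge(n-1)d$. The least dimension of a model is

$$nd.$$

The lower bound applies in particular to any reformulation for a larger class of operators whose restriction to $\mathcal V_q$ satisfies Assumptions 1–3.

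*Remark 3:* The same lower bound holds for every smooth $F:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$, provided that the iteration map $\Phi$ of (2) is contractive, $x^*\in\operatorname{int}K$, and $\partial_yF$ is invertible there. The proof uses the fixed-point equation only through (15) below, which then holds with $J=n(\partial_yF)^{-1}(I-\partial\Phi)$.

Saddle-point structure lowers the cost, but does not remove its growth with $n$.

*Theorem 2 (Saddle-point problems):* Let $\mathcal V=\mathcal S_q$ and $q\ge(n-1)\min\{d_+,d_-\}$. The least dimension of a model is

$$d+(n-1)\min\{d_+,d_-\}.$$

For $d_-=0$ this equals $d$, as it should. For $d=1$, every map is a gradient, which explains the condition $d\ge2$ in Theorem 1.

These two theorems use a degree that grows with $n$. The last result shows that no nonlinearity is needed when $d$ is large.

*Theorem 3 (Affine contractions):* Let $\mathcal V=\mathcal V_1$. For all $n$ and $d$, the least dimension of an unconstrained model is

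$$\min\{nd,\ d(d+1)/2\}.$$

Hence (6) remains optimal precisely when $n\le(d+1)/2$, and no combination of (6) and (8) improves on both.

*Remark 4:* The theorems concern exact recovery by minimization. A min–max formulation needs only $2d$ variables, for example $\min_x\max_\lambda\sum_i[\lambda\cdot(x-P_i(x))-\|\lambda\|^2/2]$. Constraints that couple the data of several nodes are excluded from (4), since (3) is itself such a constraint.

## V. Applications to Games and Machine Learning

For the problems of Section II, INCLIC sends $2d$ numbers to each neighbor per iteration. A consensus method applied to a model keeps and exchanges copies of all $k$ variables, so the theorems bound its storage and message length. They do not bound the messages of methods that exploit sparsity in the $f_i$.

### A. Games With Averaged Costs

Consider $d$ players with scalar strategies, whose costs are averages of functions held by the nodes. Every polynomial vector field is the vector of own-strategy derivatives of such a game: integrate its $j$th component in $x_j$. Thus $\mathcal V_q$ describes contractive gradient play.

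For two players and $q$ large, finding the equilibrium by minimization takes exactly

- $2$ variables if the players have a common cost;
- $n+1$ variables if the game is zero-sum;
- $2n$ variables in general.

### B. Policy Evaluation

Suppose that each node holds transitions with features $\varphi_t$, successor features $\varphi_t'$, and rewards $\rho_t$. The linear temporal-difference update with discount $\gamma$ is

$$P_i(x)=x+\sum_t\varphi_t\big(\rho_t+\gamma\varphi_t'\cdot x-\varphi_t\cdot x\big).$$

If each node has $d$ transitions whose features are the coordinate vectors, then the successor features and rewards parametrize $\mathcal V_1$ linearly. By Theorem 3, an exact unconstrained loss that covers these data needs $nd$ parameters whenever $d\ge2n-1$, even if it is tailored to each node.

## VI. Proof of the Main Theorems

Section III gives all the upper bounds. For the lower bounds, fix a model of dimension $k$ and work in local coordinates on $Z$. The idea is to freeze the data of one node and let the others move the minimizer. Either many directions are out of their reach, or commutators of their motions reveal many derivatives of the frozen data. Both alternatives cost dimensions.

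A smooth matrix function has constant rank on some nonempty open subset of any open set. We shrink $\Omega$ accordingly at each of the finitely many places where constant rank is invoked. All objects are then evaluated at one fixed instance unless stated otherwise.

Assume that $z^*$ has constant rank. Locally its image is a submanifold, with tangent space $\mathcal T$ and $\dim\mathcal T\le k$. On this submanifold, $\psi$ is the composition of $x^*$ with a smooth local right inverse of $z^*$. It is therefore smooth there, with derivative $\Psi:\mathcal T\to\mathbb R^d$. Let $E_i\subseteq\mathcal T$ be the range of the derivative of $z^*$ with respect to $P_i$, and set

$$c_i=\dim\mathcal T-\dim\sum_{j\ne i}E_j.$$

This counts the directions that cannot be reached without changing the data of node $i$.

For $V\in\mathcal V$, define

$$\ell_i^V(z,\lambda_i)=\frac{d}{ds}\ell_i(P_i+sV,z,\lambda_i)\Big|_{s=0},$$

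and let

$$\mathcal X_i=\{(\xi,\omega)\in\mathcal T\times\mathbb R^{m_i}:G_i\xi=0\}.$$

For $X=(\xi,\omega)\in\mathcal X_i$, write $X\ell_i^V=\xi\cdot\nabla_z\ell_i^V+\omega\cdot\nabla_{\lambda_i}\ell_i^V$. Let $\mathcal F_i$ be the space of linear functionals $V\mapsto X\ell_i^V$ with $X\in\mathcal X_i$, and put $\beta_i=\dim\mathcal F_i-d$. We say that $X$ *measures* $w\in\mathbb R^d$ if

$$X\ell_i^V=-w\cdot J^{-1}V(x^*)\quad\text{for all }V\in\mathcal V. \tag{9}$$

Since $\mathcal V$ contains the constant maps, $X$ measures at most one vector.

Assume also that $(z^*,\lambda_i^*)$ has constant rank as a function of $(P_j)_{j\ne i}$. With $P_i$ frozen, it locally sweeps out a manifold $M_i$, whose tangent space $TM_i$ lies in $\mathcal X_i$ by (5). Define the linear spaces

$$\mathcal R_i=\{(w,\Psi\xi):(\xi,\omega)\in TM_i\text{ measures }w\},$$

$$\mathcal Y_i=\{\Psi\xi:(\xi,\omega)\in\mathcal X_i\text{ measures }0\}.$$

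The theorems follow from three lemmas, which are proved in Section VI-E.

*Lemma 1:* For every $i$, we have $k\ge d+\beta_i$ and $k\ge d+\sum_{j\ne i}c_j$. If the model is unconstrained, then

$$k\ge d+\beta_i+\sum_{j\ne i}c_j. \tag{10}$$

*Lemma 2:* There are a symmetric matrix $Q\succeq0$, positive definite if the model is unconstrained, and subspaces $W_i\subseteq\mathbb R^d$ with the following properties.

(a) $(w,Qw)\in\mathcal R_i$ for all $w\in W_i$, and $\dim QW_i\ge d-c_i$.

(b) For every subspace $Y\subseteq\mathcal Y_i$,

$$\dim\{(w,v)\in\mathcal R_i:v-Qw\in Y\}\ge d+\dim Y-c_i.$$

(c) $\mathcal Y_i^\perp\subseteq W_j$ whenever $j\ne i$.

*Lemma 3:* The space $\mathcal F_i$ contains the $d$ components of $V\mapsto V(x^*)$. For any $(w,v),(w',v')\in\mathcal R_i$, it also contains

$$V\mapsto w'\cdot J^{-1}\partial_vV(x^*)-w\cdot J^{-1}\partial_{v'}V(x^*). \tag{11}$$

If one of the functionals (11) is nonzero on $\mathcal V$, then $\beta_i\ge q$.

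### A. Proof of Theorem 1

Suppose that $k<nd$. By Lemma 1, $n\ge2$, and $\beta_j<q$ for every $j$. By Lemma 3, the functionals (11) vanish at every node. Since $J^{-1}\partial V(x^*)$ is an arbitrary matrix, this means that

$$w'v^{\mathrm T}=w\,v'^{\mathrm T}\quad\text{for all }j\text{ and all }(w,v),(w',v')\in\mathcal R_j.$$

Consequently, if $\mathcal R_j$ contains a pair with both entries nonzero, then that pair spans $\mathcal R_j$.

Lemma 1 also gives a node $i$ with $c_i\le d-1$. By Lemma 2(a), $\mathcal R_i$ contains a pair $(w,Qw)$ with $Qw\ne0$. Hence $\dim\mathcal R_i=1$, and Lemma 2(b) forces $\mathcal Y_i=\{0\}$.

Now take $j\ne i$. Lemma 2(c) gives $W_j=\mathbb R^d$. Thus $\mathcal R_j$ contains the same pair $(w,Qw)$ and has dimension at least $d\ge2$. This is a contradiction. □

### B. Proof of Theorem 2

Suppose that $k<d+(n-1)\min\{d_+,d_-\}$. As before, the functionals (11) vanish. We show that every node has $c_i\ge\min\{d_+,d_-\}$, which contradicts Lemma 1. This is clear if $d-c_i\le1$, so assume that $d-c_i\ge2$.

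By Lemma 2(a), there is a subspace $W\subseteq W_i$ of dimension $d-c_i$ on which $Q$ is injective. For $w\in W$, put $v=Qw$ and $\alpha=SJ^{-\mathrm T}w$. The Jacobian of $S\nabla\phi$ at $x^*$ is $S$ times an arbitrary symmetric matrix. The vanishing of (11) therefore gives, for $w,w'\in W$, the polynomial identity

$$(\alpha'\cdot\zeta)(v\cdot\zeta)=(\alpha\cdot\zeta)(v'\cdot\zeta),\qquad\zeta\in\mathbb R^d.$$

If $v$ and $v'$ are independent, unique factorization gives $\alpha=\chi v$ and $\alpha'=\chi v'$ for one scalar $\chi$. Applying this to pairs from a basis shows that $\alpha=\chi v$ throughout $W$. For nonzero $w\in W$, we obtain

$$0<w\cdot Qw=\alpha^{\mathrm T}SJv=\chi\,v^{\mathrm T}SJv.$$

Thus $SJ=n\nabla^2L(x^*)$ is definite on $QW$. This matrix has $d_+$ positive and $d_-$ negative eigenvalues. Hence $d-c_i\le\max\{d_+,d_-\}$, as required. □

### C. Proof of Theorem 3

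Here $Q\succ0$. Let $\mathcal I=\{i:c_i<d\}$ and $n'=|\mathcal I|$. If $n'=0$, Lemma 1 gives $k\ge nd$, so assume that $n'\ge1$. For $i\in\mathcal I$, define

$$U_i=W_i^\perp,\qquad Y_i=\sum_{j\in\mathcal I\setminus\{i\}}U_j,$$

$$\nu_i=\dim(U_i+Y_i)-\dim Y_i,\qquad N_i=\sum_{j\in\mathcal I\setminus\{i\}}\nu_j.$$

By Lemma 2(c), $Y_i\subseteq\mathcal Y_i$.

In Steps 1–3, we fix $i\in\mathcal I$ and drop its index. Write $\epsilon=d-c$, $e=\dim W$, and $y=\dim Y$. Then $1\le\epsilon\le e$.

**Step 1. Counting pairs.** Let $\mathcal R'=\{(w,v)\in\mathcal R:v-Qw\in Y\}$. Its intersection with $W\times QW$ is the direct sum of $\{(b,Qb):b\in W\}$ and a space of pairs $(0,Qb)$ with $b\in W$ and $Qb\in Y$. Let $p$ be the dimension of the latter space, and write $\dim\mathcal R'=e+p+t$. Lemma 2(b) gives

$$p+t\ge y-e+\epsilon.$$

Put $o=\dim(U\cap Y)=d-e-\nu$. Since $Q\succ0$, we have $QW\cap U=\{0\}$, and so $p\le y-o$.

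Next, start from $U$ and add the other spaces $U_j$ one at a time. Adding $U_j$ raises the dimension by at least $\nu_j$. Hence $y+\nu\ge d-e+N$, that is, $y\ge o+N$. With $\tau=o-e+\epsilon$, we conclude that

$$t\ge\tau_+,\qquad p+t\ge\tau+N. \tag{12}$$

**Step 2. Counting functionals.** For affine $V$, the quantities $V(x^*)$ and $\partial V$ can be chosen independently. By Lemma 3, $\beta$ is at least the dimension of the span of the matrices $(w'v^{\mathrm T}-wv'^{\mathrm T})Q^{-1}$. Take $(w,v)=(b,Qb)$ with $b\in W$, and consider three choices of the second pair.

- The pairs $(b',Qb')$ give all skew-symmetric matrices in $W\otimes W$.
- For one fixed $b\ne0$, the pairs $(0,Qb')$ give the matrices $-bb'^{\mathrm T}\in W\otimes W$. These add $p$ dimensions, since the symmetric part of $bb'^{\mathrm T}$ vanishes only for $b'=0$.
- A general pair $(w',Qb')\in\mathcal R'$ gives $w'_\perp b^{\mathrm T}-b\,b_\perp'^{\mathrm T}$ modulo $W\otimes W$, where $\perp$ denotes projection onto $W^\perp$. The pairs $(w'_\perp,b'_\perp)$ form a space of dimension $t$. Letting $b$ run over a basis of $W$ adds $et$ dimensions.

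Therefore

$$\beta\ge\binom e2+p+et.$$

If $e=d$ at some node, Lemma 1 gives $k\ge d(d+1)/2$ and we are done. Assume from now on that $e\le d-1$ at every node of $\mathcal I$.

**Step 3. A bound at each node.** We claim that

$$\beta\ge\frac{d-1}2(\epsilon-\nu)_++N. \tag{13}$$

If $\epsilon\le\nu$, this follows from $\beta\ge e-1+p+t\ge y\ge N$.

Suppose that $\epsilon>\nu$. By (12),

$$\beta\ge\binom e2+(e-1)\tau_++\tau+N\ge\binom e2+\frac{e\tau}2+N.$$

The second inequality holds if $\tau\ge0$ or $e\ge2$. This covers all cases, because $e=1$ forces $\epsilon=1$, $\nu=0$, and $\tau=d-1$. Finally, since $e\le d-1$,

$$\binom e2+\frac{e\tau}2=\frac{e(d-1)}2-\frac e2(e-\epsilon+\nu)\ge\frac{d-1}2(\epsilon-\nu).$$

This proves (13).

**Step 4. Averaging over the nodes.** Let $\theta=\min\{n'-1,(d-1)/2\}$. Summing (13) gives

$$\sum_{i\in\mathcal I}\beta_i\ge\sum_{i\in\mathcal I}\Big[\frac{d-1}2(\epsilon_i-\nu_i)_++(n'-1)\nu_i\Big]\ge\theta\sum_{i\in\mathcal I}(d-c_i).$$

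Average (10) over $i\in\mathcal I$, using $c_j\ge d$ for $j\notin\mathcal I$. This yields

$$k\ge d+(n-n')d+\frac1{n'}\sum_{i\in\mathcal I}\big[\beta_i+(n'-1)c_i\big]\ge d\,(1+n-n'+\theta).$$

The right side equals $nd$ if $\theta=n'-1$, and is at least $d(d+1)/2$ otherwise. □

### D. Preparations for the Proofs of the Three Lemmas

Perturb $P_i$ in the direction $V$, and let $(\delta z,\delta\lambda)$ be the resulting derivative of $(z^*,\lambda^*)$. Differentiating (5) gives

$$H\delta z+\sum_jG_j^{\mathrm T}\delta\lambda_j=-\nabla_z\ell_i^V,\qquad G_i\delta z=-\nabla_{\lambda_i}\ell_i^V,\qquad G_j\delta z=0\ \ (j\ne i). \tag{14}$$

Differentiating (3) and using Assumption 3 gives

$$\Psi\,\delta z=J^{-1}V(x^*). \tag{15}$$

In particular, $\Psi E_i=\mathbb R^d$.

Let $\mathcal K=\mathcal T\cap\bigcap_j\ker G_j$. By Assumption 2, $H$ is positive definite on $\mathcal K$. For each $w\in\mathbb R^d$, there is thus a unique $u_w\in\mathcal K$ with $\zeta^{\mathrm T}Hu_w=w\cdot\Psi\zeta$ for all $\zeta\in\mathcal K$. A linear functional on $\mathcal T$ that vanishes on $\mathcal K$ is a combination of rows of the $G_j$. Hence there are vectors $\omega_j$, which can be chosen linear in $w$, such that

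$$\zeta^{\mathrm T}Hu_w+\sum_j\omega_j\cdot G_j\zeta=w\cdot\Psi\zeta\quad\text{for all }\zeta\in\mathcal T. \tag{16}$$

*Lemma 4:* For every solution $(\omega_j)_j$ of (16) and every $i$, the vector $(u_w,\omega_i)\in\mathcal X_i$ measures $w$.

*Proof:* Put $\zeta=\delta z$ in (16). By (14) and $G_ju_w=0$, the left side is $-u_w\cdot\nabla_z\ell_i^V-\omega_i\cdot\nabla_{\lambda_i}\ell_i^V$. By (15), the right side is $w\cdot J^{-1}V(x^*)$. □

Define $Qw=\Psi u_w$. Then $w'\cdot Qw=u_w^{\mathrm T}Hu_{w'}$. So $Q$ is symmetric and positive semidefinite, and $Qw=0$ only if $u_w=0$. In an unconstrained model, $\mathcal K=\mathcal T$ and $\Psi$ is onto, so $Q\succ0$.

Finally, let $\mathcal O_i=\{(0,\omega):\omega\perp G_i\mathcal T\}$. By the middle equation of (14), every element of $\mathcal O_i$ measures $0$. Counting dimensions gives

$$\dim(\mathcal X_i/\mathcal O_i)=\dim\mathcal T. \tag{17}$$

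### E. Proofs of Lemmas 1–3

*Proof of Lemma 1:* The space $\mathcal F_i$ is a linear image of $\mathcal X_i/\mathcal O_i$, so (17) gives $d+\beta_i\le k$.

Start from $E_i$ and add the other spaces $E_j$ one at a time. Adding $E_j$ to a subspace of $\sum_{l\ne j}E_l$ raises the dimension by at least $c_j$. Hence

$$k\ge\dim E_i+\sum_{j\ne i}c_j,$$

and $\dim E_i\ge d$ by (15).

In an unconstrained model, (14) gives $\xi\cdot\nabla_z\ell_i^V=-\xi^{\mathrm T}H\delta z$ for $\xi\in\mathcal T$. Since $H$ is positive definite on $\mathcal T$, it follows that $\dim\mathcal F_i=\dim E_i$. This proves (10). □

*Proof of Lemma 2:* Let $\mathcal A_i=TM_i+\mathcal O_i$. Replacing $TM_i$ by $\mathcal A_i$ does not change $\mathcal R_i$. The projection $(\xi,\omega)\mapsto\xi$ maps $\mathcal A_i/\mathcal O_i$ onto $\sum_{j\ne i}E_j$. Let $\kappa_i$ be the dimension of its kernel. By (17), $\mathcal A_i$ has codimension $c_i-\kappa_i$ in $\mathcal X_i$. Define

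$$W_i=\{w:\text{some }(u_w,\omega)\in\mathcal A_i\text{ measures }w\}.$$

(a) The first assertion holds by definition. Choose $\omega_i$ in (16) linearly in $w$. By Lemma 4, $W_i$ contains the preimage of $\mathcal A_i$ under $w\mapsto(u_w,\omega_i)$. Thus $\dim W_i\ge d-c_i+\kappa_i$.

If $w\in W_i$ and $Qw=0$, then $u_w=0$, so $w$ is measured by some $(0,\omega)\in\mathcal A_i$. Modulo $\mathcal O_i$, such vectors form a space of dimension $\kappa_i$. Hence $\dim(W_i\cap\ker Q)\le\kappa_i$, and $\dim QW_i\ge d-c_i$.

(b) The pairs $(w,v)$ with $v-Qw\in Y$ form a space of dimension $d+\dim Y$. By Lemma 4 and the definition of $\mathcal Y_i$, each of them equals $(w,\Psi\xi)$ for some $(\xi,\omega)\in\mathcal X_i$ that measures $w$. Choose this vector linearly in the pair. It lies in $\mathcal A_i$ on a subspace of codimension at most $c_i$.

(c) Let $w\perp\mathcal Y_i$. The functional $(\xi,\omega)\mapsto-w\cdot\Psi\xi$ on $\mathcal X_i$ vanishes on the common kernel of the functionals $X\mapsto X\ell_i^V$, $V\in\mathcal V$. These form a linear space, so it equals one of them. For the corresponding $V$, we have $\nabla_{\lambda_i}\ell_i^V=0$, and there is a vector $\pi$ with

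$$\zeta\cdot\nabla_z\ell_i^V=-w\cdot\Psi\zeta+\pi\cdot G_i\zeta\quad\text{for all }\zeta\in\mathcal T.$$

Perturb $P_i$ in this direction. By (14), $\delta z\in\mathcal K$, and (16) holds with

$$u_w=\delta z,\qquad\omega_i=\delta\lambda_i+\pi,\qquad\omega_j=\delta\lambda_j\ \ (j\ne i).$$

For $j\ne i$, Lemma 4 shows that $(\delta z,\delta\lambda_j)$ measures $w$ at node $j$. This vector lies in $TM_j$, because $P_j$ was not changed. Hence $w\in W_j$. □

*Proof of Lemma 3:* The first assertion follows from Lemma 4.

The pairs $(X,w)\in TM_i\times\mathbb R^d$ satisfying (9) form the kernel of a linear map that depends smoothly on $a$. Assume that this map has constant rank, so that each such pair extends smoothly to nearby instances. Freeze $P_i$, and compose with a smooth local right inverse of $(P_j)_{j\ne i}\mapsto(z^*,\lambda_i^*)$ through the fixed instance. The two given elements of $\mathcal R_i$ then yield vector fields $X,X'$ on $M_i$ and smooth maps $\eta,\eta':M_i\to\mathbb R^d$ such that, locally on $M_i$,

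$$X\ell_i^V=\eta\cdot(V\circ\psi),\qquad X'\ell_i^V=\eta'\cdot(V\circ\psi)\quad\text{for all }V\in\mathcal V.$$

At the fixed instance, $\eta=-J^{-\mathrm T}w$ and $\eta'=-J^{-\mathrm T}w'$. Extend $v$ and $v'$ to $M_i$ as $X\psi$ and $X'\psi$.

Since $P_i$ is frozen, each $\ell_i^V$ is a fixed function on $M_i$, and we may take Lie brackets. Let $X_1=[X,X']$ and $X_{s+1}=[X,X_s]$. We claim that

$$X_s\ell_i^V=\eta'\cdot\partial_v^sV-\eta\cdot\partial_v^{s-1}\partial_{v'}V+R_sV. \tag{18}$$

Here the derivatives of $V$ are evaluated at $\psi(z)$ with the directions held constant, and $R_sV$ is a smooth linear combination of derivatives of $V$ of order less than $s$.

For $s=1$, this follows from the product and chain rules. For the induction step, write

$$X_{s+1}\ell_i^V=X(X_s\ell_i^V)-X_s\big(\eta\cdot(V\circ\psi)\big).$$

The last term has order at most $1\le s$. In the first term, order $s+1$ arises only when $X$ differentiates the argument $\psi(z)$ of the leading part of (18). This proves the claim.

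Each $X_s$ is tangent to $M_i$, so (18) at the fixed instance defines an element of $\mathcal F_i$. Taking $s=1$ and subtracting $R_1V$, which depends only on $V(x^*)$, shows that (11) belongs to $\mathcal F_i$.

Suppose now that (11) is nonzero, and let $1\le s\le q$. If $V\in\mathcal V$ is homogeneous of degree $s$ in $x-x^*$, then $R_sV=0$ at the fixed instance. Up to sign, (18) is then the functional (11) applied to $\partial_v^{s-1}V$.

At least one of $v$ and $v'$ is nonzero, and by symmetry we may assume that $v\ne0$. Then $\partial_v$ maps the homogeneous polynomials of each positive degree onto those of the next lower degree. Apply this to the components of $V$, or to $\phi$ if $V=S\nabla\phi$. It follows that $\partial_v^{s-1}V$ can be any element of $\mathcal V$ that is linear in $x-x^*$. Thus (18) is nonzero for some such $V$.

On this $V$, the evaluations $V(x^*)$ and the functionals (18) of smaller index all vanish. The $d$ evaluations and the $q$ functionals (18) are therefore linearly independent, and $\beta_i\ge q$. □

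## VII. Conclusion

We determined how many variables are needed to turn a distributed fixed-point problem into a smooth, nondegenerate distributed optimization problem. For general contractions in dimension at least two, the dimension must grow by a factor of exactly $n$. In this sense, the framework of [1] covers strictly more than distributed optimization with a fixed number of variables. Three cases are left open: degenerate minimizers, approximate recovery on a given network, and affine data with local constraints.
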